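\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\IP}{\mathsf{I}_\Pi}
\newcommand{\JP}{\mathsf{J}_\Pi}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{\bf A Dichotomy for the Observability Index in Kalman Filtering with Bounded Markovian Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Kalman filtering over a channel whose successive loss-burst lengths form a finite ergodic Markov chain. We ask how many steps the filter needs before its error covariance is bounded independently of the initial covariance, whichever losses occur. Without losses, this number is the observability index and is at most the plant order $n$. With losses, it is finite exactly when peak-covariance stability survives multiplication of the system matrix by arbitrarily large factors. For each fixed channel, we prove that its largest finite value over plants of order at most $n$, with any number of outputs, either is $\Theta(n^d)$ for an integer $d$, or lies between $\exp(cn^{1/3})$ and $\exp(c'n^5)$. The zero pattern of the transition matrix determines the regime and the exponent $d$. Forbidding one transition can move a channel into the second regime. There the mean peak covariance of a stable filter can be doubly exponential in a power of $n$, even with bounded integer system matrices and identity noise covariances.
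\end{abstract}

\section{Introduction}

When a sensor reaches its estimator through a wireless network, some measurements never arrive. The error covariance of the Kalman filter then becomes a random process, which depends on both the plant and the channel.

Most work on this process asks whether its mean is bounded. Sinopoli et al.~\cite{sinopoli} treated independent losses, and Huang and Dey~\cite{huang} introduced peak-covariance stability for Markovian losses. Stability thresholds for increasingly general plants and channels were obtained in~\cite{mo,park,marelli}. For protocols that limit the number of consecutive losses, Xiao, Xie and Fu~\cite{xiao} modelled the burst lengths by a finite Markov chain and gave a sufficient condition for peak-covariance stability. Wu, Shi, Xie and Johansson~\cite{wu} replaced it by a less conservative condition that does not depend on the state coordinates.

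The argument of~\cite{wu} rests on a reset property taken from~\cite{huang}: a run of receptions as long as the observability index brings the covariance below a fixed bound. A channel with bounded bursts need never deliver such a run, but it does deliver scattered packets at a guaranteed rate. Suppose that these packets always reset the filter eventually. How long can this take, and how does the answer depend on the Markov chain?

The closest earlier work is that of Jungers, Kundu and Heemels~\cite{jkh}. They showed that observability under losses constrained by an automaton is decidable, and they obtained a uniform observation horizon by compactness. Arora and Dilip~\cite{arora} compute the horizon of a given plant by enumerating loss patterns. For arbitrary switching, Babaali and Egerstedt~\cite{babaali} gave recursively defined, rapidly growing bounds. For switching delays, Jungers, D'Innocenzo and Di Benedetto~\cite{jdd} bounded the look-ahead needed for control in terms of the order and the set of delays. We know of no earlier classification of channels by the growth of the horizon, nor of a singly exponential bound valid for all channels and all real plants. Our contributions are the following.
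\begin{enumerate}
\item We associate with each bounded Markovian channel a computable number $d\in\mathbb N\cup\{\infty\}$. The largest finite reset time over multi-output plants of order at most $n$ is $\Theta(n^d)$ if $d<\infty$, and $\exp(n^{\Theta(1)})$ if $d=\infty$. No intermediate growth occurs.
\item We show that the reset time is finite exactly when no upward scaling of the system matrix destroys peak-covariance stability. Among such plants with bounded integer data, the logarithm of the largest mean peak covariance also grows either polynomially or as $\exp(n^{\Theta(1)})$.
\item We show that, for every maximal burst length $s\ge2$, one zero in the transition matrix can change $d$ from $s+1$ to $\infty$.
\end{enumerate}
Two of our tools are borrowed. The polynomial upper bound counts dimensions in a space of polynomials, an idea used for switching delays in~\cite{jdd}. The lower bounds use cycles of coprime lengths, as in~\cite{stockmeyer,blondel}. The additional difficulty here is to make sure that \emph{every} nonzero state is eventually seen.

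Section~\ref{sec:setup} describes the models and the problem. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:comparison} relates them to~\cite{wu} through examples, and Section~\ref{sec:conclusion} concludes.

\textit{Notations}: $\mathbb N$ denotes the positive integers and $\Z_p$ the integers modulo $p$. For a matrix $X$, we write $X'$, $X^*$, $\rho(X)$ and $\|X\|$ for its transpose, conjugate transpose, spectral radius and spectral norm. For a finite set $F\subset\Z$, $|F|$ is its size, $\operatorname{diam}F\triangleq\max F-\min F$, and $F+r$ is its translate by $r$. Intervals are intervals of integers.

\section{Problem Setup}\label{sec:setup}

\subsection{System Model}
The plant is
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times n}$. The vectors $x_0$, $w_k$, $v_k$ are independent, centred and Gaussian, with covariances $\Sigma_0\ge0$, $Q\ge0$ and $R>0$. As in~\cite{wu}, $(A,C)$ is observable, $(A,Q^{1/2})$ is controllable, and every eigenvalue of $A$ has modulus at least one. In particular, $A$ is invertible. The usual observability index is denoted by $\mathsf{I_o}$.

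\subsection{Bounded Markovian Packet-loss Process}
For $k\in\mathbb N$, put $\gamma_k=1$ if $y_k$ arrives and $\gamma_k=0$ otherwise. Let $\tau_j$ be the number of losses immediately preceding the $j$th arrival. The sequence $\{\tau_j\}$ is a stationary ergodic Markov chain on $\{0,\dots,s\}$, $s\ge1$, independent of the plant. Its transition matrix is $\Pi=[\pi_{ij}]$. We write $\underline\pi$ for the smallest positive number among the transition and stationary probabilities.

The possible loss patterns are described by a directed graph $\mathcal G$ with the
\[
N\triangleq(s+1)(s+2)/2
\]
vertices $(i,a)$, $0\le a\le i\le s$. The vertex $(i,a)$ means that $a$ losses remain in a burst of length $i$. The edges are $(i,a)\to(i,a-1)$ for $a\ge1$, and $(i,0)\to(j,j)$ whenever $\pi_{ij}>0$. A vertex has label $1$ if $a=0$ and label $0$ otherwise. A word $\omega=\omega_0\cdots\omega_{T-1}$ is \emph{admissible} if it is the label sequence of a path $\xi_0,\dots,\xi_{T-1}$ in $\mathcal G$. Paths may repeat vertices.

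The graph is strongly connected. Let $\nu$ be its period and $V_0,\dots,V_{\nu-1}$ its cyclic classes, in cyclic order. A two-sided path $(\xi_t)_{t\in\Z}$ is \emph{aligned} if $\xi_t\in V_{t\bmod\nu}$ for all $t$. If $\pi_{00}>0$, then $\nu=1$ and all two-sided paths are aligned.

\subsection{Kalman Filtering with Packet Losses}
Define
\[
h(X)\triangleq AXA'+Q,\qquad g(X)\triangleq h(X)-AXC'(CXC'+R)^{-1}CXA'.
\]
The prediction error covariance starts from $P_1=h(\Sigma_0)$. It satisfies $P_{k+1}=g(P_k)$ if $\gamma_k=1$, and $P_{k+1}=h(P_k)$ otherwise. Both maps are monotone on positive semidefinite matrices~\cite{sinopoli}. Let $\beta_1<\beta_2<\cdots$ be the arrival times that immediately follow a loss. The filter is \emph{peak-covariance stable} if $\sup_j\mathbb E\|P_{\beta_j}\|<\infty$.

\subsection{Problems of Interest}
For a word $\omega$, let $O_\omega$ be the matrix obtained by stacking the blocks $CA^t$ with $\omega_t=1$. We say that $\omega$ \emph{hides} $x$ if $O_\omega x=0$.

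\begin{definition}
The observability index of $(A,C)$ over the channel, $\IP(A,C)$, is the least $T$ such that no admissible word of length $T$ hides a nonzero vector. It is $\infty$ if no such $T$ exists. We denote by $\JP(n)$ the supremum of the finite values of $\IP(A,C)$ over plants with at most $n$ states and any number of outputs.
\end{definition}

Finiteness of $\IP$ is the practical observability of~\cite{jkh}. The index is unchanged by similarity transformations and by multiplying $A$ by a nonzero scalar. Theorem~\ref{thm:reset} will identify it with the reset time of the filter. Our problem is to find the growth of $\JP(n)$, which will be expressed through the following property of the channel alone.

\begin{definition}
A finite set $F\subset\Z$ is erasable if some aligned path has label $0$ at every time in $F$. An obstruction is a finite non-erasable set whose proper subsets are all erasable. The degree $d(\Pi)$ is the supremum of the sizes of the obstructions.
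\end{definition}

Erasability passes to subsets and to translates by multiples of $\nu$. Every finite non-erasable set contains an obstruction. Since $\{0,\dots,s\}$ is not erasable, $d(\Pi)\ge1$. A different choice of $V_0$ only translates the obstructions.

\section{Main Result}\label{sec:main}

The following theorem covers all bounded Markovian channels.

\begin{theorem}\label{thm:main}
The degree $d=d(\Pi)$ is computable from the zero pattern of $\Pi$. There are $c,c'>0$, depending only on $\Pi$, such that for all sufficiently large $n$:
\begin{enumerate}
\item[(i)] if $d<\infty$, then $c\,n^d\le\JP(n)\le c'n^d$;
\item[(ii)] if $d=\infty$, then $\exp(c\,n^{1/3})\le\JP(n)\le\exp(c'n^5)$.
\end{enumerate}
\end{theorem}

The proof needs several lemmas. The first restates the index in terms of the output support
\[
S(x)\triangleq\{t\in\Z:CA^tx\ne0\}.
\]

\begin{lemma}\label{lem:support}
We have $\IP(A,C)>T$ if and only if $S(x)\cap[a,a+T)$ is erasable for some $x\neq0$ and some $a\in\Z$.
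\end{lemma}
{\it Proof.}
Every finite path is the restriction of an aligned path to some interval $[a,a+T)$. Its word hides $A^ax$ exactly when the labels vanish on $S(x)\cap[a,a+T)$. As $A$ is invertible, the claim follows.
\hfill$\square$

\begin{lemma}\label{lem:glue}
There is an integer $\Delta\ge1$, depending only on $\mathcal G$, with the following properties.
\begin{enumerate}
\item[(i)] If $F_1,F_2$ are erasable and $\min F_2-\max F_1\ge\Delta$, then $F_1\cup F_2$ is erasable.
\item[(ii)] Every obstruction $F$ satisfies $\operatorname{diam}F\le\Delta(|F|-1)$.
\end{enumerate}
Moreover, $d$ is computable. If $d=\infty$, the sizes of the obstructions include an infinite arithmetic progression.
\end{lemma}
{\it Proof.}
Since $\mathcal G$ is strongly connected with period $\nu$, there is $\Delta$ such that any vertex of $V_r$ can be joined to any vertex of $V_{r'}$ in exactly $l$ steps, whenever $l\ge\Delta$ and $l\equiv r'-r\pmod\nu$. For (i), follow a path erasing $F_1$ until time $\max F_1$, and join it at time $\min F_2$ to a path erasing $F_2$. By (i), successive points of an obstruction differ by less than $\Delta$, which gives (ii).

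Encode a subset of $[0,L)$ by its indicator word of length $L$. The words of erasable sets form a regular language: an automaton guesses a path starting in $V_0$, and may read the letter $1$ only at a vertex labelled $0$. The words of non-erasable sets form the complementary language. The words of sets that properly contain a non-erasable set also form a regular language, since an automaton can guess the subset. Hence the words of obstructions form a regular language, and all these automata can be constructed from $\mathcal G$.

Keep those words that end in $1$ and have a $1$ among their first $\nu$ letters. The resulting regular language $\mathcal L$ lists the obstructions up to translation by $\nu\Z$. By (ii), $d<\infty$ exactly when $\mathcal L$ is finite. This is decidable, and a finite $\mathcal L$ can be enumerated. If $\mathcal L$ is infinite, the pumping lemma gives words $z_1z_2^jz_3\in\mathcal L$ for all $j\ge0$, with $z_2$ nonempty. Runs of zeros in $\mathcal L$ have bounded length, so $z_2$ contains a $1$. The sizes of these obstructions form the required progression.
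\hfill$\square$

\begin{lemma}\label{lem:product}
Let $X\in\mathbb C^{n\times n}$ be invertible, let $x\in\mathbb C^n$, and let $\ell_1,\dots,\ell_e$ be row vectors. If $z_k=\prod_{i=1}^e\ell_iX^kx$ vanishes for $\binom{n+e-1}{e}$ consecutive integers $k$, then it vanishes for all $k\in\Z$.
\end{lemma}
{\it Proof.}
The map $f\mapsto f\circ X$ is linear and invertible on the homogeneous polynomials of degree $e$, a space of dimension $\binom{n+e-1}{e}$. By the Cayley--Hamilton theorem, $z_k$ satisfies a monic recurrence of this order with nonzero constant coefficient. Such a recurrence can be run in both directions.
\hfill$\square$

\medskip
We use two results from number theory.

\begin{lemma}[Skolem--Mahler--Lech theorem~\cite{lech}]\label{lem:sml}
Let $\theta_1,\dots,\theta_r$ be nonzero complex numbers such that no ratio $\theta_i/\theta_{i'}$ with $i\ne i'$ is a root of unity. Let $f_1,\dots,f_r$ be complex polynomials. If $\sum_if_i(j)\theta_i^j=0$ for infinitely many $j\in\mathbb N$, then all $f_i$ are zero.
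\end{lemma}

\begin{lemma}[Evertse~\cite{evertse}]\label{lem:evertse}
For nonzero $a_1,\dots,a_r\in\mathbb C$, the equation $a_1\zeta_1+\dots+a_r\zeta_r=1$ has at most $(r+1)^{3(r+1)^2}$ solutions in roots of unity for which no nonempty subsum of the left side vanishes.
\end{lemma}

Call a nonempty set $B$ of eigenvalues a \emph{cluster} if, for some $p\in\mathbb N$, the power $\lambda^p$ is the same for all $\lambda\in B$. Let $p(B)$ be the least such $p$. For real matrices, $p(B)$ cannot be bounded in terms of $n$, as plane rotations show. The next lemma says that a state which stays hidden for long forces every cluster to be linked to another eigenvalue by a root of unity of controlled order. Put
\[
E\triangleq n2^nn^{3n^2},\qquad\kappa\triangleq N(E+1).
\]

\begin{lemma}\label{lem:merge}
Suppose that $\IP(A,C)<\infty$ and that an admissible word $\omega$ of length $T$ hides $x\ne0$. Write $x=\sum_{\lambda\in\Lambda}x_\lambda$, where the $x_\lambda$ are nonzero generalized eigenvectors for distinct eigenvalues. Let $B\subset\Lambda$ be a cluster and $p=p(B)$. If $T\ge(pN+1)^n$, then there are $\lambda\in B$, $\mu\in\Lambda\setminus B$ and an integer $1\le q\le\kappa p$ such that $\lambda^q=\mu^q$.
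\end{lemma}
{\it Proof.}
Put $x_B\triangleq\sum_{\lambda\in B}x_\lambda\ne0$. Let $U$ be the set of $t\in\Z$ for which $j\mapsto CA^{t+pj}x_B$ is not identically zero on $\Z$. It is a union of residue classes modulo $p$.

\emph{Step 1: receptions in $U$ are frequent.} Let $a\ge0$ and $a+pN<T$. We claim that $\omega_t=1$ for some $t\in U\cap[a,a+pN)$. Let $(\xi_t)$ be a path carrying $\omega$. Among the $pN+1$ times in $[a,a+pN]$, there are $t<t'$ with $\xi_t=\xi_{t'}$ and $t\equiv t'\pmod p$. If the claim failed, repeating this closed path from time $t$ onward would give an infinite path with no reception in $U$. Arbitrarily long admissible words would then hide $A^tx_B$, and hence its real and imaginary parts. This contradicts $\IP<\infty$.

\emph{Step 2: the resulting zeros continue forever.} Choose a vector $\ell$ in the row space of $C$ such that $j\mapsto\ell A^{t+pj}x_B$ is not identically zero for any $t\in U$. This only requires avoiding at most $p$ proper subspaces. Put
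\[
u_t\triangleq\ell A^tx,\qquad z_k\triangleq\prod_{t\in U\cap[0,pN)}u_{t+pk}.
\]
By Step 1, $z_k=0$ whenever $k\ge0$ and $pk+pN<T$. With $D\triangleq(pN+1)^{n-1}$, we have $p(D-1)+pN\le pND<T$, so $z_0=\dots=z_{D-1}=0$. The product has $e\le pN$ factors, and $\binom{n+e-1}{e}\le(e+1)^{n-1}\le D$. Lemma~\ref{lem:product}, with $X=A^p$, gives $z_k=0$ for all $k$. Thus every interval $[pk,pk+pN)$ contains a time $t\in U$ with $u_t=0$.

\emph{Step 3: each late zero gives a relation among roots of unity.} Let $W$ be a positive common multiple of the orders of all roots of unity of the form $\lambda/\mu$ with $\lambda,\mu\in\Lambda$. There are finitely many residue classes modulo $W$. Hence every sufficiently large zero $t$ of $u$ has the property that $u_{t+Wj}=0$ for infinitely many $j\in\mathbb N$. By Step 2, we can choose $E+1$ distinct zeros in $U$ with this property, all in one interval of length $(E+1)pN=\kappa p$.

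Write $\ell A^tx_\lambda=\sum_{e=0}^{n-1}c_{\lambda,e}t^e\lambda^t$. Let $\widehat B\supset B$ consist of the elements of $\Lambda$ that have the same $W$th power as the elements of $B$. No two distinct numbers among the $\lambda^W$ have a ratio that is a root of unity. For each chosen $t$, Lemma~\ref{lem:sml} applied to $j\mapsto u_{t+Wj}$ therefore shows that
\[
\sum_e(t+Wj)^e\sum_{\lambda\in\widehat B}c_{\lambda,e}\lambda^t
\]
is the zero polynomial in $j$. Consequently,
\begin{equation}\label{eq:vanish}
\sum_{\lambda\in\widehat B}c_{\lambda,e}\lambda^t=0\qquad\text{for every }e.
\end{equation}
On the other hand, if $\theta$ is the common value of $\lambda^p$ on $B$, then
\[
\ell A^{t+pj}x_B=\theta^j\sum_e(t+pj)^e\sum_{\lambda\in B}c_{\lambda,e}\lambda^t.
\]
Since $t\in U$, the inner sum is nonzero for some $e$. For this $e$, partition the nonzero terms of~\eqref{eq:vanish} into minimal vanishing subsums. The sum over $B$ does not vanish, so one of these subsums has an index set $\Gamma$ that meets both $B$ and $\widehat B\setminus B$.

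\emph{Step 4: a relation repeats.} There are at most $n2^n$ possible pairs $(e,\Gamma)$. For each pair, fix $\mu\in\Gamma\setminus B$. If $t$ gives this pair, then the roots of unity $\zeta_\lambda=(\lambda/\mu)^t$ satisfy
\[
\sum_{\lambda\in\Gamma\setminus\{\mu\}}\Big(-\frac{c_{\lambda,e}}{c_{\mu,e}}\Big)\zeta_\lambda=1
\]
with no vanishing subsum. By Lemma~\ref{lem:evertse}, there are at most $n^{3n^2}$ such solutions. Two of the $E+1$ chosen times, say $t<t'$, must give the same pair and the same solution. Any $\lambda\in\Gamma\cap B$, together with $q=t'-t$, has the required property.
\hfill$\square$

\medskip
The last lemma turns an obstruction into a plant with a large but finite index. The plant consists of several cyclic registers. A state is detected by a test on one register unless every register has exactly one nonzero entry. Any remaining state is detected when these entries line up.

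\begin{lemma}\label{lem:plant}
Let $d(\Pi)\ge2$. There is $c_0$, depending only on $\Pi$, with the following property. For every obstruction $F$ of size $k\ge2$ and all pairwise coprime integers $p_1,\dots,p_k\ge2$, there is a pair $(A,C)$ with at most $c_0k\sum_ip_i$ states such that
\[
p_1\cdots p_k\le\IP(A,C)<\infty.
\]
It has no more outputs than states, $A$ has finite order, and the entries of $C$ and of all powers of $A$ lie in $\{0,\pm1\}$.
\end{lemma}
{\it Proof.}
\emph{Step 1: the registers.} Put $W\triangleq p_1\cdots p_k$. Let $Y$ be the space of tuples $a=(a^1,\dots,a^k)$, with $a^i\in\mathbb R^{\Z_{p_i}}$, whose $k$ sums $\sum_ja^i_j$ are equal. Denote their common value by $\sigma(a)$. The shift $(Ja)^i_j\triangleq a^i_{j+1}$ preserves $Y$ and $\sigma$, and $J^W=I$.

\emph{Step 2: the output frame.} Fix an obstruction $F^\circ$ with at least two points, depending only on $\Pi$. Call a residue $r$ modulo $\nu$ \emph{exceptional} if there is an erasable set $G_r$ such that $G_r+r$ is not erasable, and fix one such set for each exceptional $r$. If $r$ is not exceptional, then translation by $r$ preserves erasability. So does translation by $(\nu-1)r\equiv-r\pmod\nu$. Hence translation by $r$ also preserves non-erasability. When $\nu=1$, there are no exceptional residues.

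We assign a linear functional $L_t$ on $Y$ to each position $t$ of a frame $[0,M)$. The frame contains the following blocks.
\begin{itemize}
\item The \emph{main block} is a copy of $F$. Its $i$th point carries $a\mapsto a^i_0$.
\item There are $k$ \emph{test blocks}, each a copy of $F^\circ$. In the $i$th, the first point carries $a\mapsto a^i_0$, and all other points carry $a\mapsto\sigma(a)-a^i_0$.
\item For each exceptional $r$, there are $k$ \emph{guard blocks}, each a copy of $G_r$. All points of the $i$th carry $a\mapsto a^i_0$.
\end{itemize}
Here a copy is a translate by a multiple of $\nu$. All other positions carry the zero functional. Place the blocks one after another in $[0,M-\Delta]$, at distances of at least $\Delta$, with $M$ a multiple of $\nu$. By Lemma~\ref{lem:glue}(ii), this is possible with $M\le c_0k$.

Extend the assignment to $\Z$ by $L_{t+Mq}\triangleq L_tJ^q$. In the $q$th frame $[Mq,Mq+M)$, the entry $a^i_q$ thus takes the place of $a^i_0$. Put $S_0(a)\triangleq\{t:L_ta\ne0\}$.

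\emph{Step 3: a time-invariant realization.} For $x=(a_{[0]},\dots,a_{[M-1]})\in Y^M$, define
\[
Ax\triangleq(Ja_{[M-1]},a_{[0]},\dots,a_{[M-2]}),\qquad
Cx\triangleq(L_0a_{[0]},\dots,L_{M-1}a_{[M-1]}).
\]
Then $A^{MW}=I$, and coordinate $(r+t)\bmod M$ of $CA^tx$ equals $L_{r+t}a_{[r]}$. Different values of $r$ use different coordinates, so
\begin{equation}\label{eq:union}
S(x)=\bigcup_{r=0}^{M-1}\big(S_0(a_{[r]})-r\big).
\end{equation}
There are $M$ outputs and $M\dim Y\le M\sum_ip_i$ states. Use $\sigma$ and the $a^i_j$ with $j\ne0$ as coordinates on $Y$. Since $a^i_0=\sigma-\sum_{j\ne0}a^i_j$, the assertion about the entries holds.

\emph{Step 4: every state is seen.} We show that, for all $a\ne0$ and $r\in\Z$, the set $S_0(a)+r$ contains a non-erasable set of diameter less than $M$. If $r$ is exceptional, choose $i,q$ with $a^i_q\ne0$. In frame $q$, the $i$th guard block for $r$ lies in $S_0(a)$, and its translate by $r$ is not erasable.

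If $r$ is not exceptional, it suffices to find a whole test block or main block in $S_0(a)$. If $a^i_q\notin\{0,\sigma(a)\}$ for some $i,q$, take the $i$th test block of frame $q$. Otherwise all entries lie in $\{0,\sigma(a)\}$. Then $\sigma(a)\ne0$, and each $a^i$ has exactly one nonzero entry, at a position $j_i$. The Chinese remainder theorem gives $q$ with $q\equiv j_i\pmod{p_i}$ for all $i$. Take the main block of frame $q$.

By~\eqref{eq:union}, $S(x)$ contains a non-erasable set of diameter less than $M$ whenever $x\ne0$. Also, $S(x)$ has period $MW$, which is a multiple of $\nu$. Lemma~\ref{lem:support} gives $\IP\le MW+M$. In particular, $(A,C)$ is observable.

\emph{Step 5: one state is seen late.} Let $a^i_0=1$ for all $i$, let all other entries be zero, and put $x=(a,0,\dots,0)$. Then $S(x)=S_0(a)$. This set meets every test block in a proper subset, because one of $a^i_q$ and $1-a^i_q$ vanishes. It contains the main block of frame $q$ only when $W$ divides $q$. In frames $1,\dots,W-1$, its intersection with each block, including each guard block, is therefore erasable. By Lemma~\ref{lem:glue}(i), so is $S(x)\cap[M,MW)$. Hence $\IP>M(W-1)\ge W-1$.
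\hfill$\square$

\medskip
{\it Proof of Theorem~\ref{thm:main}.}
Computability was shown in Lemma~\ref{lem:glue}. Both upper bounds below increase with $n$, so it is enough to prove them for plants with exactly $n$ states.

\emph{Upper bound in (i).} Let $\delta\le\Delta(d-1)$ be the largest diameter of an obstruction. We show that a finite index satisfies
\begin{equation}\label{eq:poly}
\IP(A,C)\le\nu\binom{n+d-1}{d}+\delta.
\end{equation}
Let $T$ be the right side, and suppose that $S(x)\cap[a,a+T)$ is erasable for some $x\ne0$. Assume that $S(x)$ contains an obstruction $F$. For each $f\in F$, choose a row $\ell_f$ of $C$ with $\ell_fA^fx\ne0$, and put
\[
z_k\triangleq\prod_{f\in F}\ell_fA^{f+\nu k}x.
\]
For at least $\binom{n+d-1}{d}$ consecutive values of $k$, the obstruction $F+\nu k$ lies in $[a,a+T)$. It then cannot lie in $S(x)$, so $z_k=0$. As $|F|\le d$, Lemma~\ref{lem:product} gives $z_0=0$, a contradiction. Thus $S(x)$ contains no obstruction, and all its finite subsets are erasable. By Lemma~\ref{lem:support}, $\IP=\infty$. This proves~\eqref{eq:poly}.

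\emph{Upper bound in (ii).} Put $\eta\triangleq\log_23$. We show that, for every channel, a finite index satisfies
\begin{equation}\label{eq:exp}
\IP(A,C)\le\Big\lceil\kappa^{\,n^{1+\eta}}\Big\rceil.
\end{equation}
Suppose that an admissible word of length $T\ge\kappa^{n^{1+\eta}}$ hides $x\ne0$, and define $\Lambda$ as in Lemma~\ref{lem:merge}. We maintain a partition of $\Lambda$ into clusters that satisfy
\begin{equation}\label{eq:invariant}
p(B)\le\kappa^{|B|^\eta-1},
\end{equation}
starting with the singletons. Since $N+1\le\kappa$, every such cluster has $(p(B)N+1)^n\le T$. Hence Lemma~\ref{lem:merge} applies to it.

Apply the lemma to a cluster $B$ of smallest size $a$. Let $B'$ be the cluster containing the resulting $\mu$, and let $b\ge a$ be its size. All elements of $B\cup B'$ have the same power with exponent $q\,p(B)p(B')$. Therefore
\[
p(B\cup B')\le\kappa\,p(B)^2p(B')\le\kappa^{2a^\eta+b^\eta-2}\le\kappa^{(a+b)^\eta-1}.
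\]
For the last step, note that $(a+b)^\eta-b^\eta$ increases with $b$ and equals $2a^\eta$ at $b=a$. We can thus merge $B$ and $B'$ and keep~\eqref{eq:invariant}. After finitely many merges, the only cluster is $\Lambda$. Lemma~\ref{lem:merge} then produces an element of the empty set $\Lambda\setminus\Lambda$, a contradiction. This proves~\eqref{eq:exp}. Since $\log\kappa=\log N+O(n^2\log n)$ and $3+\eta<5$, the upper bound in (ii) follows.

\emph{Lower bound in (i).} If $d=1$, take $A=\operatorname{diag}(1,\dots,n)$ and $C=[1\ \cdots\ 1]$. Any $n$ receptions give a generalized Vandermonde matrix with distinct positive nodes, which is nonsingular. Hence $n\le\IP\le n(s+1)$.

If $2\le d<\infty$, put $u\triangleq\lfloor n/(c_0d\,2^{d+1})\rfloor$. For large $n$, Bertrand's postulate gives primes $p_i\in(2^{i-1}u,2^iu]$, $1\le i\le d$. With an obstruction of size $d$, Lemma~\ref{lem:plant} yields a plant with at most $n$ states and a finite index of at least $u^d$.

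\emph{Lower bound in (ii).} Fix a small $\epsilon>0$. By Lemma~\ref{lem:glue}, for every large $n$ there is an obstruction whose size $k$ lies between $\epsilon(n/\log n)^{1/3}$ and twice this number. Apply Lemma~\ref{lem:plant} with the first $k$ primes. Their sum is $O(k^2\log k)$, so the plant has $O(k^3\log k)$ states. This is at most $n$ if $\epsilon$ is small enough. The index is finite and at least $k!\ge\exp(cn^{1/3})$.
\hfill$\square$

\medskip
We now return to the filter. The next result explains what the index measures.

\begin{theorem}\label{thm:reset}
Under the assumptions of Section~\ref{sec:setup}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\IP(A,C)<\infty$;
\item[(ii)] there are $T\in\mathbb N$ and $\mathsf L>0$ such that $P_k\le\mathsf LI$ almost surely, for every $k>T$ and every $\Sigma_0$;
\item[(iii)] for every $\theta\ge1$, the filter for $(\theta A,C)$ is peak-covariance stable.
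\end{enumerate}
When they hold, the least possible $T$ in (ii) is $\IP(A,C)$.
\end{theorem}
{\it Proof.}
$(i)\Rightarrow(ii),(iii)$. Consider a window of length $T=\IP$ with word $\omega$ and initial state $x$. The received outputs stack to $y=O_\omega x+e_1$, and the state after the window is $A^Tx+e_2$. The terms $e_1,e_2$ involve only the noises in the window. Put $O_\omega^+\triangleq(O_\omega'O_\omega)^{-1}O_\omega'$. The predictor $A^TO_\omega^+y$ has error
\begin{equation}\label{eq:deadbeat}
e_2-A^TO_\omega^+e_1.
\end{equation}
The Kalman covariance is at most the covariance of this error. There are finitely many words of length $T$, so (ii) holds. Together with $P_k\le h^k(\Sigma_0)$ for $k\le T$, this gives peak-covariance stability. Scaling $A$ preserves the index, so (iii) holds as well.

For the converses, note that $g(X+\epsilon xx')=g(X)+\epsilon Axx'A'$ when $Cx=0$. The same identity holds for $h$ without restriction on $x$. By monotonicity, if $\gamma_k\cdots\gamma_{k+T-1}$ hides $x$, then
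\begin{equation}\label{eq:hidden}
P_k\ge\epsilon xx'\quad\Longrightarrow\quad\|P_{k+T}\|\ge\epsilon\|A^Tx\|^2.
\end{equation}

$(ii)\Rightarrow(i)$. Let $T<\IP$, and take a path with $T$ vertices whose word hides some $x\ne0$. Let $(i,a)$ be its first vertex. With positive probability, $\tau_1=i$ and this path is followed from time $k=i-a+1$. Only losses precede it, so $P_k\ge A^k\Sigma_0(A^k)'$. By~\eqref{eq:hidden}, $P_{k+T}$ is unbounded as $\Sigma_0$ varies. Thus (ii) requires $T\ge\IP$.

$(iii)\Rightarrow(i)$. Since $R>0$, we have $\ker g(X)=\ker Q\cap\ker(XA')$. Controllability therefore gives $g^n(0)\ge\epsilon I$ for some $\epsilon>0$. By monotonicity, $P_k\ge\epsilon I$ for all $k\ge n$. If $Q=I$, we can take $\epsilon=1$.

Let an admissible word of length $T\ge n$ hide a unit vector $x$. By observability, one of its last $n$ letters is zero. Cut its path after the last zero, and prolong it to the end of that burst. The new word still hides $x$, has length $T_1$ with $T-n<T_1\le T+s$, and is followed by a reception.

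Let $(i,a)$ be the first vertex of the path. Prescribe values $\tau_1,\dots,\tau_n$ of positive probability with $\tau_n=i$, and then the at most $T$ further burst lengths along the path. This event has probability at least $\underline\pi^{\,n+T}$. On it, the word starts at a time $k\ge n$, and $k+T_1=\beta_j$ for one fixed $j$. By~\eqref{eq:hidden},
\begin{equation}\label{eq:peak}
\sup_j\mathbb E\|P_{\beta_j}\|\ge\epsilon\,\underline\pi^{\,n+T}\|A^{T_1}x\|^2.
\end{equation}
If $\IP=\infty$, apply this to $\theta A$ with $\theta\ge1$ and $\theta^2\underline\pi>\|A^{-1}\|^2$. The right side tends to infinity with $T$, so (iii) fails.
\hfill$\square$

\medskip
The dichotomy also governs the size of the peak covariance. Some normalization is needed, since a nearly unobservable plant has a large covariance even without losses. Let $\mathsf M_{\Pi,b}(n)$ be the largest value of $\sup_j\mathbb E\|P_{\beta_j}\|$ over the plants that have finite $\IP$, at most $n$ states and $n$ outputs, and integer matrices $A,C$ with entries in $[-b,b]$. Here $Q$, $R$ and $\Sigma_0$ are identity matrices.

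\begin{theorem}\label{thm:size}
Fix $\Pi$ and an integer $b\ge2$ with $b^2\underline\pi>1$. There are $c,c'>0$ such that for all sufficiently large $n$:
\begin{enumerate}
\item[(i)] if $d<\infty$, then $\log\mathsf M_{\Pi,b}(n)\le c'n^{d+1}\log n$, and if also $d\ge2$, then $\log\mathsf M_{\Pi,b}(n)\ge c\,n^d$;
\item[(ii)] if $d=\infty$, then $\exp(c\,n^{1/3})\le\log\mathsf M_{\Pi,b}(n)\le\exp(c'n^5)$.
\end{enumerate}
\end{theorem}
{\it Proof.}
For the upper bounds, put $T=\IP$ and note that $\|A\|,\|C\|\le nb$. The norms of $O_\omega$ and of the covariances of $e_1,e_2$ in~\eqref{eq:deadbeat} are at most $(nb)^{O(T)}$. The matrix $O_\omega'O_\omega$ is integer and positive definite, so its determinant is at least one. Hence $\|O_\omega^+\|\le\|O_\omega\|^{n-1}$, and $\|P_k\|\le(nb)^{O(nT)}$ for $k>T$. For $k\le T$, the same bound follows from $P_k\le h^k(I)$. Now apply Theorem~\ref{thm:main}.

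For the lower bounds, take the pairs $(A,C)$ from Lemma~\ref{lem:plant} used in the proof of Theorem~\ref{thm:main}. The plant $(bA,C)$ belongs to the class under consideration. The entries of $A^{-t}$ lie in $\{0,\pm1\}$, so $\|A^tx\|\ge1/n$ for every unit vector $x$. With $T=\IP-1$, inequality~\eqref{eq:peak} for $(bA,C)$ gives
\[
\log\sup_j\mathbb E\|P_{\beta_j}\|\ge T\log(b^2\underline\pi)-O(n).
\]
In both cases $T/n\to\infty$, and the lower bounds on $T$ finish the proof.
\hfill$\square$

\section{Comparison with~\cite{wu}}\label{sec:comparison}

Theorem~1 of~\cite{wu} guarantees peak-covariance stability when $\rho(H_K)<1$ for some family of gains $K$. The matrix $H_K$ depends on the values of the transition probabilities, and it has one gain for each length of a reception run shorter than $\mathsf{I_o}$. The index $\IP$ depends on the channel only through its set of possible transitions.

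\subsection{Dependence on the Transition Matrix}

\begin{example}\label{ex:positive}\rm
Let all entries of $\Pi$ be positive. A finite set is erasable exactly when it does not contain $s+1$ consecutive integers. Hence $d=s+1$, and~\eqref{eq:poly} bounds every finite index by $\binom{n+s}{s+1}+s$. This covers all the numerical examples of~\cite{wu}.
\end{example}

\begin{example}\label{ex:zero}\rm
Let $s\ge2$, let $\pi_{s,s-1}=0$, and let all other entries be positive. Then $d=\infty$. To see this, consider, for $k\ge1$,
\[
F_k\triangleq\{s-1\}\ \cup\ \bigcup_{i=0}^k\big[i(s+1),\,i(s+1)+s-2\big]\ \cup\ \{k(s+1)+s\}.
\]
A path erasing $F_k$ has a burst of length $s$ on $[0,s-1]$ and a reception at time $s$. Its next burst has length at least $s-1$, and therefore exactly $s$. By induction, it has a reception at time $k(s+1)+s\in F_k$. So $F_k$ is not erasable.

Without its last point, $F_k$ is erased by the bursts $s,s,\dots,s$. Without the point $s-1$, it is erased by the bursts $s-1,0,s-1,0,\dots,s-1,1$. Every obstruction in $F_k$ thus contains both points. The diameters of obstructions are unbounded, and Lemma~\ref{lem:glue}(ii) gives $d=\infty$.

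For instance, the first of the matrices
\[
\begin{bmatrix}0.6&0.2&0.2\\0.8&0.1&0.1\\0.8&0.1&0.1\end{bmatrix},\qquad
\begin{bmatrix}0.6&0.2&0.2\\0.8&0.1&0.1\\0.9&0&0.1\end{bmatrix}
\]
is used in Example~1 of~\cite{wu} and has $\JP(n)=\Theta(n^3)$. The second has $\JP(n)\ge\exp(cn^{1/3})$. Deleting a transition cannot increase the index of a given plant. The jump occurs because some plants whose index was infinite acquire a finite, but very large, index.
\end{example}

\begin{example}\rm
Let $s=2$, and allow exactly the transitions $0\to1$, $1\to0$, $1\to2$, $2\to0$ and $2\to2$. The chain is ergodic, and the two-sided loss patterns are the concatenations of the frames $101$ and $001$. This models a dedicated slot at a fixed position in each frame. Here $\nu=3$, and a set is erasable exactly when it avoids the dedicated slots. Hence $d=1$ and $\JP(n)=\Theta(n)$. The same burst bound $s=2$ therefore permits linear, cubic and $\exp(n^{\Theta(1)})$ growth.
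\end{example}

\subsection{Relation between the Stability Conditions}

By Theorem~\ref{thm:reset}, $\IP<\infty$ is sufficient for peak-covariance stability. Neither this condition nor that of~\cite{wu} implies the other.

\begin{example}\rm
Take $A=\operatorname{diag}(4,5)$, $C=[1\ \ 1]$, $s=2$ and $\pi_{ij}=1/3$. Any two receptions determine the state, so $\IP=6$. Suppose that $\rho(H_K)<1$, and put $Z\triangleq A+KC$. Proposition~1 of~\cite{wu} gives $X_1,X_2>0$ with
\[
\tfrac13(A^jZ)X_j(A^jZ)^*<X_j,\qquad j=1,2.
\]
Hence $\rho(A^jZ)<\sqrt3$, so that $|\operatorname{tr}(A^jZ)|<2\sqrt3$ and $|\det(AZ)|<3$. Direct calculation shows that, for every $K$,
\[
\det Z=3.05\operatorname{tr}(AZ)-0.45\operatorname{tr}(A^2Z)-20.
\]
Thus $|\det Z|>20-7\sqrt3>7$, a contradiction. The condition of~\cite{wu} fails for all gains, although the covariance is uniformly bounded over all loss patterns.

Conversely, take $A=\operatorname{diag}(2,-2)$, $C=[1\ \ 1]$, $s=1$ and $0<\pi_{11}<1/16$. The word $1010\cdots$ hides $[1\ \ {-1}]'$ forever, so $\IP=\infty$. The gain $K=-AC'/2$ nevertheless gives $\rho(H_K)=16\pi_{11}<1$.
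\end{example}

\section{Conclusion}\label{sec:conclusion}

We have classified bounded Markovian channels by the longest finite time that a Kalman filter can need to reset its covariance. Over multi-output plants of order at most $n$, this time is either $\Theta(n^d)$ or $\exp(n^{\Theta(1)})$. The minimal sets of time instants that the channel cannot erase decide which case occurs. The same distinction governs the mean peak covariance of plants with finite index and bounded integer data. Two questions remain open. In the second regime, we have not closed the gap between the exponents $1/3$ and $5$. Also, our lower bounds for $d\ge2$ use several outputs, and we do not know whether they hold in general for single-output plants.

\begin{thebibliography}{99}

\bibitem{sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I.~Jordan, and S.~S.~Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Automat. Control}, vol.~49, no.~9, pp.~1453--1464, 2004.

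\bibitem{huang} M.~Huang and S.~Dey, ``Stability of Kalman filtering with Markovian packet losses,'' \emph{Automatica}, vol.~43, pp.~598--607, 2007.

\bibitem{mo} Y.~Mo and B.~Sinopoli, ``Kalman filtering with intermittent observations: Tail distribution and critical value,'' \emph{IEEE Trans. Automat. Control}, vol.~57, no.~3, pp.~677--689, 2012.

\bibitem{park} S.~Y.~Park and A.~Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' arXiv:1308.6107, 2013.

\bibitem{marelli} D.~Marelli, T.~Sui, E.~Rohr, and M.~Fu, ``Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations,'' arXiv:1806.08098, 2018.

\bibitem{xiao} N.~Xiao, L.~Xie, and M.~Fu, ``Kalman filtering over unreliable communication networks with bounded Markovian packet dropouts,'' \emph{Int. J. Robust Nonlinear Control}, vol.~19, no.~16, pp.~1770--1786, 2009.

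\bibitem{wu} J.~Wu, L.~Shi, L.~Xie, and K.~H.~Johansson, ``An improved stability condition for Kalman filtering with bounded Markovian packet losses,'' \emph{Automatica}, vol.~62, pp.~32--38, 2015. Statements and examples are cited from arXiv:1501.05469.

\bibitem{jkh} R.~M.~Jungers, A.~Kundu, and W.~P.~M.~H.~Heemels, ``Observability and controllability analysis of linear systems subject to data losses,'' \emph{IEEE Trans. Automat. Control}, vol.~63, no.~10, pp.~3361--3376, 2018.

\bibitem{arora} A.~S.~Arora and A.~S.~A.~Dilip, ``Impact of packet dropouts on the performance of optimal controllers and observers,'' arXiv:2006.11789, 2020.

\bibitem{babaali} M.~Babaali and M.~Egerstedt, ``Pathwise observability and controllability are decidable,'' in \emph{Proc. 42nd IEEE Conf. Decision and Control}, 2003.

\bibitem{jdd} R.~M.~Jungers, A.~D'Innocenzo, and M.~D.~Di~Benedetto, ``Modeling, analysis and design of linear systems with switching delays,'' arXiv:1401.1673, 2014.

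\bibitem{stockmeyer} L.~J.~Stockmeyer and A.~R.~Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. 5th ACM Symp. Theory of Computing}, pp.~1--9, 1973.

\bibitem{blondel} V.~D.~Blondel and N.~Portier, ``The presence of a zero in an integer linear recurrent sequence is NP-hard to decide,'' \emph{Linear Algebra Appl.}, vol.~351--352, pp.~91--98, 2002.

\bibitem{lech} C.~Lech, ``A note on recurring series,'' \emph{Ark. Mat.}, vol.~2, pp.~417--421, 1953.

\bibitem{evertse} J.-H.~Evertse, ``The number of solutions of linear equations in roots of unity,'' \emph{Acta Arith.}, vol.~89, pp.~45--51, 1999.

\end{thebibliography}

\end{document}
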